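# Unbiased Estimation Below the Cramér–Rao Bound After Randomized Model Selection in the Linear Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting a model from the data is usually regarded as a cost to subsequent unbiased estimation. We show that it can be a gain at every parameter value. We consider the linear Gaussian model with full column rank and known, unit noise variance. The selection rule may be randomized, the estimator must be exactly unbiased given the selected model, and squared error is summed over the selected coefficients. For every family of candidate supports, we give a necessary and sufficient condition under which this error can be made everywhere smaller than the Cramér–Rao bound (CRB) of the selected coefficients. When any $s$ of $M$ coefficients may be selected, $0<s<M$, the condition is $M\ge4$. We then find the optimal error for orthonormal columns, $s=o(M)$, and $\|\theta\|_\infty\le\tau$ with $\tau$ bounded away from zero. The minimax error per selected coefficient, over all rules and all estimators, is asymptotic to the root $\varepsilon\in(0,1)$ of $\varepsilon^2/(1-\varepsilon)=\tau^2/(2\log(M/s))$. One exactly unbiased procedure attains it without knowing $\tau$, and the selective CRB has the same asymptotic minimax value. A variant selects the large entries of a sparse vector at the optimal threshold while staying below the CRB.

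**Index terms.** Estimation after model selection, selective Cramér–Rao bound, selective unbiasedness, Stein phenomenon, sparse vector estimation.

## I. Introduction

In regression, spectral analysis and sparse recovery, the same observations are often used to choose a set of coefficients and to estimate them. Meir and Routtenberg [1] formalized this problem through coherent estimators, selective unbiasedness and the mean-squared-selected-error (MSSE). They derived a selective CRB for a given selection rule. Their underlying question was how selection changes the fundamental limits of estimation, and they left open the construction of estimators that achieve their bound.

Conditioning on the selected model cannot increase the average Fisher information [4]. It is therefore natural to expect that no selectively unbiased procedure can be uniformly more accurate than the ordinary CRB allows. This expectation is false. A selection rule can create a bias that exactly cancels the bias of a shrinkage estimator, while the reduction in variance remains.

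### A. Summary of results

We design the selection rule together with the estimator, in a full-column-rank linear Gaussian model with known variance.

- Theorem 1 characterizes the candidate families for which a selectively unbiased procedure can have an MSSE below the CRB at every parameter value.
- Theorem 2 determines the asymptotic minimax MSSE over $\ell_\infty$ balls, for orthonormal columns and $s=o(M)$ selected coefficients. Exact unbiasedness costs nothing to first order, and the selective CRB gives the correct limit. For a fixed radius $\tau$, the error per coefficient is $(1+o(1))\tau/\sqrt{2\log(M/s)}$, whereas the CRB equals one.
- Theorem 3 shows, for orthonormal columns, that uniform improvement is compatible with optimal screening of a vector that has $o(s)$ nonzero entries.

### B. Related works

Bounds for a predetermined selection rule appear in [1]–[3]. Conditionally unbiased estimation after two-stage or randomized selection is studied in [7], [4], [5]. This literature, reviewed in [6], mainly seeks to limit the information lost to selection. Empirical Bayes methods [8], [9] reduce the error of selected means without imposing unbiasedness.

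A selected observation can be more informative than an unselected one [10], [11]. For a single parameter, however, Combes et al. [12] show that reporting only favorable outcomes gives no average gain. The procedures of Theorems 2 and 3 always report exactly $s$ coefficients. To our knowledge, the characterization of uniform improvement and the minimax constant are new.

The proofs borrow Stein's integration by parts and superharmonic functions [13], Brown's connection between admissibility and recurrence [14], and Pinsker's use of nearly Gaussian priors [15].

### C. Organization and notations

Section II sets up the problem. Sections III–V state the theorems, Section VI concludes, and the appendices contain the proofs. The indicator vector of a set $\Lambda$ is $\mathbf 1_\Lambda$, and $\partial_m$ is the derivative in the $m$th coordinate. The letter $C$ denotes a constant that may change from line to line.

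## II. Estimation After Model Selection

We observe
$$x=A\theta+w,\qquad w\sim N(0,I_L),$$
where $A\in\mathbb R^{L\times M}$ has full column rank. Any other known noise variance reduces to this case by scaling. Put $J=A^TA$ and $c_m=[J^{-1}]_{mm}$. The statistic $y=A^Tx\sim N(J\theta,J)$ is sufficient.

The candidate supports are $\Lambda_1,\dots,\Lambda_K\subseteq\{1,\dots,M\}$. A *procedure* consists of a selection rule $\hat\Lambda\in\{\Lambda_k\}$ and a coherent estimator $\hat\theta$, meaning that $\hat\theta$ vanishes outside $\hat\Lambda$. Both may depend on $x$ and on independent randomization. Write $\pi_k(\theta)=\Pr_\theta(\hat\Lambda=\Lambda_k)$. Each $\pi_k$ is smooth, and is either everywhere positive or identically zero. Models of the second kind are omitted from sums.

**Definition 1** ([1]). A procedure is *selectively unbiased* if $E_\theta[\hat\theta_m\mid\hat\Lambda=\Lambda_k]=\theta_m$ for all $\theta\in\mathbb R^M$, all $k$ and all $m\in\Lambda_k$.

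We compare three quantities:
$$R(\theta)=E_\theta\sum_{m\in\hat\Lambda}(\hat\theta_m-\theta_m)^2,\qquad 
B(\theta)=\sum_k\pi_k\sum_{m\in\Lambda_k}c_m,\qquad 
S(\theta)=\sum_k\pi_k\sum_{m\in\Lambda_k}[J_k^{-1}]_{mm}.$$
Here the selective Fisher information is [1, Lemma 1]
$$J_k=\operatorname{Cov}_\theta(y\mid\hat\Lambda=\Lambda_k)=J+\nabla_\theta^2\log\pi_k. \tag{1}$$

The quantity $R$ is the trace MSSE. The quantity $B$ is the CRB of the selected coefficients, and it is the oracle CRB of these coefficients when $\theta$ has no zero entry. For $J=I$ it equals $E_\theta|\hat\Lambda|$, an average of the candidates' CRBs as in [3]. The quantity $S$ is the trace selective CRB with all $M$ coefficients unknown. Every selectively unbiased procedure satisfies $R\ge S$ [1, Theorem 1].

All our estimators come from the following form of Stein's identity. It parallels the Rao–Blackwell construction of [7], [5].

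**Lemma 1.** Suppose that $\Lambda_k$ is selected with probability $q_k(y)>0$, where $q_k$ is $C^2$. Suppose also that $\partial_m\log q_k$ and $\partial_m^2\log q_k$ are bounded for $m\in\Lambda_k$. On selecting $\Lambda_k$, set
$$\hat\theta_m=[J^{-1}y]_m-\partial_m\log q_k(y),\qquad m\in\Lambda_k. \tag{2}$$
This procedure is selectively unbiased, and
$$R(\theta)=B(\theta)-E_\theta G(y),\qquad G=\sum_k\sum_{m\in\Lambda_k}q_k\,\partial_m^2\log q_k. \tag{3}$$

*Proof.* Let $f_\theta$ be the density of $y$, and put $f=q_kf_\theta$. Then $\hat\theta_m-\theta_m=-\partial_m\log f$, so unbiasedness follows from $\int\partial_mf=0$. Since $\int\partial_m^2f=0$,
$$\int f(\partial_m\log f)^2=-\int f\,\partial_m^2\log f=\int f\,(c_m-\partial_m^2\log q_k).$$
Sum over $k$ and $m\in\Lambda_k$. ∎

**Example 1.** Let $J=I$, $M\ge9$ and $D=M+\|y\|^2$. Select the single index $m$ with probability
$$q_m=\frac5{6M}+\frac{1+y_m^2}{6D}.$$
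Differentiation gives $\sum_m\partial_m^2q_m\ge(M-5)/(3D)$ and $\sum_m(\partial_mq_m)^2/q_m\le2M/(15D)$. By (3) and Jensen's inequality,
$$R(\theta)\le1-\frac{3M-25}{15(2M+\|\theta\|^2)}<1\qquad\text{for every }\theta.$$

## III. When the CRB Can Be Improved Uniformly

Associate with the candidate family the linear space
$$V=\Big\{\sum_kt_k\mathbf 1_{\Lambda_k}:\ \sum_kt_k=0\Big\}\subseteq\mathbb R^M.$$

**Theorem 1.** For every full-column-rank $A$ and every candidate family, the following are equivalent.

(a) Some selectively unbiased procedure has $R(\theta)<B(\theta)$ for all $\theta\in\mathbb R^M$.

(b) Some selection rule has $S(\theta)\le B(\theta)$ for all $\theta$, with strict inequality for at least one $\theta$.

(c) $V$ contains a vector with at least three positive entries.

*Proof.* See Appendix A.

In particular, if (c) fails, a selectively unbiased procedure that is below the CRB at one parameter value is above it at another. There are two main special cases.

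1. *All supports of size $s$, with $0<s<M$.* Here $V$ consists of all vectors with zero sum. Uniform improvement is possible exactly when $M\ge4$, even if only one coefficient is estimated.
2. *Nested models $\Lambda_1\subset\dots\subset\Lambda_K$.* Here $V$ is supported on $\Lambda_K\setminus\Lambda_1$ and contains its indicator. Uniform improvement is possible exactly when $|\Lambda_K|-|\Lambda_1|\ge3$.

The theorem is consistent with the inequality $\sum_k\pi_kJ_k\preceq J$ of [4]. Each $J_k$ can gain information in the coordinates of $\Lambda_k$ and lose it in coordinates that are not reported.

## IV. The Optimal Error in High Dimensions

From now on, the candidates are all supports of size $s$.

The construction is motivated by a scalar calculation. Weighting the density of $y\sim N(\theta,1)$ by $e^{\rho y^2/2}$, with $0<\rho<1$, makes $(1-\rho)y$ unbiased with variance $1-\rho$. We let the data choose $\rho$, keeping the weights diffuse enough that normalizing them has little effect.

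For $z\in\mathbb R^N$, put
$$\ell=\log N,\quad \eta=\ell^{-2/3},\quad d=\ell^{-3/4},\quad \kappa=1+\eta,\quad a_j=\frac{1+z_j^2}2,\quad Z(\rho)=\sum_je^{\rho a_j}.$$
Let $\rho(z)>0$ be the root of
$$H(\rho):=\log Z(\kappa\rho)-(\kappa-d)\log Z(\rho)=0, \tag{4}$$
and set $g_j(z)=e^{\rho(z)a_j}/Z(\rho(z))$.

**Lemma 2.** For all sufficiently large $N$, the root is unique and smooth in $z$, and $\partial_j\log g_j$ and $\partial_j^2\log g_j$ are bounded. Uniformly in $z$,
$$\frac\ell2\le\rho\max_ja_j\le\ell^2,\qquad \max_jg_j\le e^{-\ell^{1/4}/2},\qquad \sum_jg_j\,\partial_j^2\log g_j=(1+O(\ell^{-1}))\rho. \tag{5}$$

*Proof.* See Appendix B.

The *block procedure* splits the coordinates into $s$ blocks of sizes $\lfloor M/s\rfloor$ or $\lceil M/s\rceil$. Independently in each block $b$, it draws one index with probabilities $g_j(y_b)$. It then applies (2).

**Theorem 2.**

(i) If $M/s$ exceeds an absolute constant, the block procedure is selectively unbiased for every full-column-rank $A$. For every $\theta\in\mathbb R^M$,
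$$R(\theta)=B(\theta)-\Big(1+O\Big(\frac1{\log(M/s)}\Big)\Big)\sum_bE_\theta\,\rho(y_b)<B(\theta).$$

(ii) Let $A^TA=I$ and $M/s\to\infty$. Let $\Theta=[-\tau,\tau]^M$, where $\tau$ may vary but $\tau\ge\tau_0>0$. Define $\varepsilon\in(0,1)$ by
$$\frac{\varepsilon^2}{1-\varepsilon}=\frac{\tau^2}{2\log(M/s)}. \tag{6}$$
Each of the following equals $(1+o(1))s\varepsilon$:

- $\inf\sup_\Theta R$, over all procedures;
- $\inf\sup_\Theta R$, over selectively unbiased procedures;
- $\inf\sup_\Theta S$, over all selection rules;
- $\sup_\Theta R$ for the block procedure, which does not depend on $\tau$.

*Proof.* See Appendix C.

Thus the selective CRB is attained in the asymptotic minimax sense, and biased estimators cannot do better. For $\tau=o(\sqrt{\log(M/s)})$, the error per coefficient tends to zero, although each coefficient is observed only once in unit noise. At $\tau=\sqrt{2\log(M/s)}$, it tends to $(\sqrt5-1)/2$.

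## V. Sparse Vector Estimation

The block procedure need not select an isolated large coefficient. A modification corrects this.

Draw the partition into blocks uniformly at random. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Within a block, put $\alpha=\ell^{-1/4}$ and
$$n_j=\Big(\sum_{i\ne j}a_i^{\ell^2}\Big)^{1/\ell^2},\qquad \chi_j=\chi\Big(\frac{\log(a_j/n_j)}\alpha\Big),\qquad h_j=(1-\alpha)\chi_j^2,\qquad h=\sum_jh_j.$$
We have $\max_{i\ne j}a_i<n_j\le e^{1/\ell}\max_{i\ne j}a_i$. Hence at most one $h_j$ is nonzero, and $h\le1-\alpha$. Select $j$ with probability
$$q_j=h_j+(1-h)g_j,$$
and apply (2) conditionally on the partition.

**Theorem 3.** Let $A^TA=I$.

(i) If $M/s$ is sufficiently large, this procedure is selectively unbiased, and for every $\theta\in\mathbb R^M$,
$$R(\theta)<s,\qquad R(\theta)\le\|\theta\|_0+\frac{Cs}{\sqrt{\log(M/s)}}.$$

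(ii) Let $M/s\to\infty$ and $\|\theta\|_0=o(s)$, and fix $\beta\in(0,1)$. Any given index $m$ with $|\theta_m|\ge(1+\beta)\sqrt{2\log(M/s)}$ is selected with probability tending to one. No rule that selects $s$ indices has this property with $1-\beta$ in place of $1+\beta$.

*Proof.* See Appendix D.

If $\|\theta\|_0\ll s\ll\|\theta\|_0\sqrt{\log(M/s)}$, the MSSE over all $s$ selected coefficients, including the null ones, is at most $(1+o(1))\|\theta\|_0$. The value $\|\theta\|_0$ is the oracle CRB for a known support [16].

## VI. Conclusion

A suitably designed selection rule can make exactly unbiased estimation more accurate than the CRB at every parameter value. We determined when this happens in the full-rank linear Gaussian model. For orthonormal columns, we also found the optimal high-dimensional error over $\ell_\infty$ balls.

The results concern designed, randomized rules, and make no claim of improvement after a prescribed rule such as AIC. They concern the MSSE, which omits the energy of unselected coefficients. The proofs of Theorems 2 and 3 require very large $M/s$, whereas Theorem 1 and Example 1 apply in small dimensions. The minimax constant for correlated columns, or for $s$ proportional to $M$, is not determined here.

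## Appendix A: Proof of Theorem 1

Statement (a) implies (b) because $S\le R$.

### (c) implies (a)

Let $v=\sum_kt_k\mathbf 1_{\Lambda_k}$ with $\sum_kt_k=0$ and, after relabeling, $v_1,v_2,v_3>0$. Put $r^2=\sum_{i\le3}y_i^2/v_i$ and $\psi=-(1+r^2)^{-1/4}$. Then
$$\sum_{i\le3}v_i\partial_i^2\psi=\frac{6+r^2}{4(1+r^2)^{9/4}}\ \ge\ \frac1{4(1+r^2)^{5/4}}\ \ge\ \frac{r^2}{4(1+r^2)^{5/2}}=\sum_{i\le3}v_i(\partial_i\psi)^2.$$
For small $\delta>0$, the functions $q_k=1/K+\delta t_k\psi$ sum to one, exceed $1/(2K)$, and satisfy the hypotheses of Lemma 1. Moreover,
$$G=\delta\sum_{i\le3}v_i\partial_i^2\psi-\delta^2\sum_k\sum_{m\in\Lambda_k}\frac{t_k^2(\partial_m\psi)^2}{q_k}\ge\frac{\delta-C\delta^2}{4(1+r^2)^{5/4}}.$$
This is positive for small $\delta$, so (3) gives (a).

### (b) implies (c)

*Step 1: a differential inequality.* Take derivatives with respect to $\mu=J\theta$. The inequality $J_k^{-1}\succeq2J^{-1}-J^{-1}J_kJ^{-1}$ and (1) give
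$$[J_k^{-1}]_{mm}\ge c_m-\partial_m^2\log\pi_k.$$
Define
$$u=\sum_k(\pi_k-\pi_k(0))\mathbf 1_{\Lambda_k}\in V,\qquad \gamma_m=\partial_mu_m,\qquad F=\sum_m\partial_m^2u_m.$$
By Cauchy–Schwarz, $\sum_{k:\,m\in\Lambda_k}(\partial_m\pi_k)^2/\pi_k\ge\gamma_m^2$. Therefore $F\ge\|\gamma\|^2+B-S$. Under (b), after translating the origin,
$$F\ge\|\gamma\|^2\ \text{ everywhere},\qquad F(0)>0. \tag{7}$$

Suppose that (c) fails. We will construct a positive $C^1$ function $Q$ with
$$Q(r)^2\le CrQ'(r)\qquad\text{for all }r>0. \tag{8}$$
This is impossible, since $(1/Q)'\le-1/(Cr)$ would make $1/Q$ negative for large $r$.

*Step 2: the structure of $V$.* Let $\lambda_m$ be the $m$th coordinate functional on $V$, and let $\mathcal I=\{m:\lambda_m\ne0\}$. A generic $v\in V$ has no zero entry in $\mathcal I$. Both $v$ and $-v$ have at most two positive entries, so $|\mathcal I|\le4$.

Call $\{i,j\}$ an *opposite pair* if $\lambda_j$ is a negative multiple of $\lambda_i$. One of the following holds.

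- (P) $\mathcal I$ splits into at most two groups, each a singleton or an opposite pair.
- (T) $|\mathcal I|=3$, and the three functionals satisfy a linear relation with positive coefficients.

For $|\mathcal I|\le2$, (P) is immediate. For $|\mathcal I|=3$, no vector makes all three functionals positive. By the separating hyperplane theorem, they satisfy a nontrivial relation with nonnegative coefficients. It has two or three nonzero terms, giving (P) or (T).

For $|\mathcal I|=4$, every generic $v$ has exactly two positive entries. Crossing $\ker\lambda_i$ at a generic point changes the signs of exactly the functionals proportional to $\lambda_i$. Each proportionality class therefore contains equally many positive and negative multiples, which gives (P).

Write each relation as $\sum_i\omega_iu_i=0$ with $0<\omega_i\le1$, and set $\omega_i=1$ for the remaining indices. Replace $u_i$ by $\omega_iu_i$, and use the coordinates $z_i=\sqrt{\omega_i}\,\mu_i$. This preserves $F$ and does not increase $|\gamma_i|$. We may thus assume (7), with all coefficients in the relations equal to one.

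*Step 3: case (P).* For an opposite pair, $u_j=-u_i$, so
$$\partial_i^2u_i+\partial_j^2u_j=(\partial_i+\partial_j)(\gamma_i+\gamma_j).$$
Set the coordinates of the first group equal to $t_1$, those of the second group equal to $t_2$, and all others equal to zero. Let $\Gamma_1,\Gamma_2$ be the sums of $\gamma_i$ over the two groups, with zero for a missing group. On the $t$-plane, $F=\operatorname{div}\Gamma$ and $\|\Gamma\|^2\le2F$. For $Q(r)=\int_{\|t\|\le r}F>0$, the divergence theorem and Cauchy–Schwarz give $Q^2\le4\pi rQ'$. This is (8).

*Step 4: case (T).* Restrict to the three relevant coordinates, so that $u_1+u_2+u_3=0$ on $\mathbb R^3$. Average $u$ over the eight sign changes of its argument. By Jensen's inequality this preserves (7), and now $\gamma_i=0$ on $\{z_i=0\}$.

Consider the tetrahedron inscribed in $[0,r]^3$ with vertices
$$O=(0,0,0),\quad(r,r,0),\quad(r,0,r),\quad(0,r,r).$$
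Integrate over faces with area divided by $\sqrt3$, and over edges with length divided by $\sqrt2$. For a vertex $P$ of a face $f$, let $e(P,f)$ be the opposite edge of $f$. Let $i(P,f)$ be the coordinate in which $P$ differs from both other vertices of $f$. Put $\nu_P=(1,1,1)-2P/r$. We claim that
$$\int_fF=\sum_{P\in f}\Big[\int_{e(P,f)}\nu_P\cdot\gamma-u_{i(P,f)}(P)\Big], \tag{9}$$
where the sum is over the three vertices of $f$.

The symmetries of the tetrahedron are signed coordinate permutations about the center of the cube, and they preserve the form of (9). It therefore suffices to treat the face $(a+b,a,b)$ with $a,b\ge0$ and $a+b\le r$. There $\partial_a=\partial_1+\partial_2$ and $\partial_b=\partial_1+\partial_3$. Put $X=\partial_au_2$ and $Y=\partial_bu_3$. From $u_1=-u_2-u_3$,
$$X+Y=\gamma_2+\gamma_3-\gamma_1,\qquad F=\partial_a(2\gamma_2-X)+\partial_b(2\gamma_3-Y).$$
The outward flux densities are therefore

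- $\gamma_1+\gamma_2+\gamma_3$ on $a+b=r$;
- $-\gamma_1-\gamma_2+\gamma_3-Y$ on $a=0$;
- $-\gamma_1+\gamma_2-\gamma_3-X$ on $b=0$.

The terms $-X$ and $-Y$ integrate to $-u_1(O)-u_2(r,r,0)-u_3(r,0,r)$. This proves (9).

Sum (9) over the four faces. At each vertex, $i(P,f)$ takes each of the values $1,2,3$ once, so the vertex terms cancel. If $P,P'$ are the two vertices outside an edge, then $\nu_P+\nu_{P'}$ is twice the outward normal of the cube facet containing that edge. The three edges through $O$ thus contribute nothing, because $\gamma_i=0$ on $\{z_i=0\}$. Writing $e_i$ for the edge in $\{z_i=r\}$, we obtain
$$\sum_f\int_fF=2\sum_{i=1}^3\int_{e_i}\gamma_i.$$

Let $Q(r)>0$ be the integral of $F$ over the three faces containing $O$. These are growing triangles in fixed planes, so $Q'(r)=\sum_i\int_{e_i}F$. The fourth face contributes a nonnegative amount. By (7) and Cauchy–Schwarz, $Q\le2\sqrt{3rQ'}$. This is again (8). ∎

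## Appendix B: Proof of Lemma 2

For any $\rho\ge0$, let $g_j\propto e^{\rho a_j}$ and $\tilde g_j\propto e^{\kappa\rho a_j}$ be probability vectors. Convexity of $\log Z$ gives $\sum_j\tilde g_ja_j\ge\sum_jg_ja_j$. Hence
$$H'(\rho)\ge d\sum_j\tilde g_ja_j\ge d/2.$$
Since $H(0)=(d-\eta)\ell<0$, there is a unique positive root. It is smooth by the implicit function theorem.

At the root, put $b_j=\rho a_j$. Equation (4) gives $\kappa b_{\max}\le(\kappa-d)(\ell+b_{\max})$, so $b_{\max}\le2\ell/d\le\ell^2$. By (4) and convexity,
$$(\eta-d)\ell\le(\eta-d)\log Z(\rho)=\log Z(\kappa\rho)-\log Z(\rho)\le\eta\sum_j\tilde g_jb_j.$$
Thus $b_{\max}\ge\sum_j\tilde g_jb_j\ge\ell/2$, and $\rho H'(\rho)\ge d\ell/2\ge1$. Also $\sum_jg_j^\kappa=Z(\rho)^{-d}\le e^{-d\ell}$. This proves the first two assertions in (5).

For the third, fix a point $z$ and an index $j$, and let $\rho_*$ be the value of the root there. Regard $t=\sqrt{\rho_*}\,z_j$ and $\zeta=\log\rho$ as independent variables. Let $O^*(\cdot)$ denote a bound up to a fixed power of $\ell$. At the chosen point,
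$$\partial_\zeta b_i=b_i\le\ell^2,\qquad|\partial_tb_j|=|\partial_\zeta\partial_tb_j|\le\sqrt2\,\ell,\qquad\partial_t^2b_j=1.$$
Consequently, all first and second partial derivatives of $\log\sum_ie^{b_i}$ and $\log\sum_ie^{\kappa b_i}$ are $O^*(1)$. Only $b_j$ depends on $t$, so those involving $t$ are $O^*(g_j+\tilde g_j)$.

Since $H_\zeta\ge1$, the root $\zeta(t)$ satisfies
$$\zeta'=-\frac{H_t}{H_\zeta}=O^*(g_j+\tilde g_j),\qquad \zeta''=-\frac{H_{tt}+2H_{t\zeta}\zeta'+H_{\zeta\zeta}\zeta'^2}{H_\zeta}=O^*(g_j+\tilde g_j).$$
Apply the chain rule to $\log g_j=b_j-\log\sum_ie^{b_i}$ and return to the variable $z_j$. This gives
$$\partial_j\log g_j=O^*(\sqrt\rho),\qquad\partial_j^2\log g_j=\rho\,\big(1+O^*(g_j+\tilde g_j)\big).$$
Both are bounded, since $\rho\le2\ell^2$. Finally, $\sum_jg_j(g_j+\tilde g_j)\le2\max_jg_j$, which decays faster than every power of $\ell$. ∎

## Appendix C: Proof of Theorem 2

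The probability of a selected set is a product over blocks. Part (i) therefore follows from Lemmas 1 and 2.

For (ii), equation (6) and $\tau\ge\tau_0$ give $\varepsilon\ge c/\sqrt{\log(M/s)}$ for some $c=c(\tau_0)>0$. They also give
$$\frac{(1-\varepsilon)\tau^2}\varepsilon=2\varepsilon\log(M/s)\to\infty. \tag{10}$$
The fourth quantity in (ii) is at least each of the others, and the second is at least the first. It suffices to bound the fourth from above, and the first and third from below. Fix $\beta\in(0,1/4)$.

### Upper bound

If $\varepsilon\ge1-2\beta$, part (i) gives $R<s\le s\varepsilon/(1-2\beta)$.

Otherwise, consider one block, for which $\ell=\log(M/s)+o(1)$. Put
$$\varepsilon_1=(1+\beta)\varepsilon,\qquad\rho_1=1-\varepsilon_1>0,\qquad\varepsilon_2=1-\kappa\rho_1.$$
Since $\eta=o(\varepsilon)$, we have $\varepsilon_2=(1-o(1))\varepsilon_1$. Let $X_j=e^{\rho_1y_j^2/2}$, and recall that
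$$Ee^{\rho y_j^2/2}=(1-\rho)^{-1/2}\exp\frac{\rho\theta_j^2}{2(1-\rho)},\qquad0\le\rho<1.$$
By (6), $\rho_1\tau^2/2\le\varepsilon^2\log(M/s)$. Also $(1+\beta)^{-2}<1-\beta$. Hence, uniformly on $\Theta$ and for large $N$,
$$\frac{EX_j^\kappa}{EX_j}=\sqrt{\frac{\varepsilon_1}{\varepsilon_2}}\exp\frac{\eta\rho_1\theta_j^2}{2\varepsilon_1\varepsilon_2}\le2N^{(1-\beta)\eta}.$$
With $W=\sum_jEX_j\ge N$, it follows that $\sum_jEX_j^\kappa\le2W^{\kappa-\beta\eta}$.

The von Bahr–Esseen inequality [17] states that $E|\sum_j\xi_j|^\kappa\le2\sum_jE|\xi_j|^\kappa$ for independent centered variables and $1\le\kappa\le2$. Combine it with $E|X_j-EX_j|^\kappa\le4EX_j^\kappa$ and Markov's inequality to get
$$\Pr\Big(\sum_jX_j<\frac W2\Big)\le64N^{-\beta\eta},\qquad\Pr\Big(\sum_jX_j^\kappa>W^{\kappa-\beta\eta/2}\Big)\le2N^{-\beta\eta/2}.$$
Outside these two events,
$$H(\rho_1)\le2+(d-\beta\eta/2)\log W<0,$$
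because $d=o(\eta)$ and $\eta\ell\to\infty$. Since $H$ is increasing,
$$\Pr_\theta\big(\rho(y_b)>1-(1+\beta)\varepsilon\big)\ge1-O(\ell^{-1}). \tag{11}$$
Part (i) now gives $\sup_\Theta R\le s\big((1+\beta)\varepsilon+O(\ell^{-1})\big)=(1+\beta+o(1))s\varepsilon$.

### Lower bounds

Put $\varepsilon_0=(1-\beta)\varepsilon$. Let $P_0$ be the law of $(\theta_m,y_m)$ when $\theta_m\sim N(0,\varepsilon_0/(1-\varepsilon_0))$. Under $P_0$, the variables
$$y_m\sim N\big(0,(1-\varepsilon_0)^{-1}\big),\qquad\xi_m:=\theta_m-\varepsilon_0y_m\sim N(0,\varepsilon_0)$$
are independent. Let $P$ be $P_0$ conditioned on $|\theta_m|\le\tau$, and draw the coordinates independently from $P$. This prior is supported on $\Theta$. By (10), $P\le2P_0$ eventually.

Call $m$ *good* if $\varepsilon_0|y_m|\le(1-\beta/2)\tau$. Given a good $y_m$, the variable $\xi_m$ is $N(0,\varepsilon_0)$ conditioned to an interval containing $[-\beta\tau/2,\beta\tau/2]$. By (10), its conditional variance and second moment both equal $(1+o(1))\varepsilon_0$, uniformly. The same holds given all of $x$ and the randomization.

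The Gaussian tail bound and (6) give
$$P_0(m\text{ is not good})\le2\exp\Big(-\frac{(1-\varepsilon_0)(1-\beta/2)^2\tau^2}{2\varepsilon_0^2}\Big)\le2\Big(\frac sM\Big)^{1+\beta}.$$
Using $P\le2P_0$ and independence under $P_0$, we obtain
$$E\,\#\{m\text{ not good}\}=o(s),\qquad E\sum_{m\text{ not good}}\xi_m^2=o(s\varepsilon_0). \tag{12}$$

Every rule therefore selects $s-o(s)$ good indices in expectation. Each contributes at least its posterior variance to the error of any estimator. Hence $\sup_\Theta R\ge(1-o(1))s\varepsilon_0$ for every procedure.

For the selective CRB, (1) gives $[J_k]_{mm}=\operatorname{Var}_\theta(y_m\mid\hat\Lambda=\Lambda_k)$. Thus
$$[J_k^{-1}]_{mm}\ge\frac1{[J_k]_{mm}}\ge2\varepsilon_0-\varepsilon_0^2[J_k]_{mm}\ge2\varepsilon_0-E_\theta[\xi_m^2\mid\hat\Lambda=\Lambda_k].$$
It follows that $S(\theta)\ge2s\varepsilon_0-E_\theta\sum_{m\in\hat\Lambda}\xi_m^2$. By (12) and the second-moment estimate for good indices, the prior average of the last term is at most $(1+o(1))s\varepsilon_0$. Hence $\sup_\Theta S\ge(1-o(1))s\varepsilon_0$ for every rule.

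Letting $\beta\to0$ completes the proof. ∎

## Appendix D: Proof of Theorem 3

### A pointwise inequality

We first show that, within each block,
$$\sum_jq_j\,\partial_j^2\log q_j\ge(1-h-C\ell^{-1/2})\rho>0. \tag{13}$$
Put $f_j=(1-h)g_j$. By Cauchy–Schwarz,
$$\frac{(\partial_jq_j)^2}{q_j}\le4(1-\alpha)(\partial_j\chi_j)^2+\frac{(\partial_jf_j)^2}{f_j}.$$
Therefore
$$q_j\partial_j^2\log q_j\ge f_j\partial_j^2\log g_j+f_j\partial_j^2\log(1-h)-2|\partial_j^2\chi_j|-2(\partial_j\chi_j)^2. \tag{14}$$
By (5), the first terms on the right sum to $(1-h)(1+O(\ell^{-1}))\rho$.

At any point, at most one index $j$ has $a_j\ge n_j$, and all other $\chi_i$ vanish in a neighborhood. For that index, $a_j=a_{\max}$. The derivatives of $\chi_j$ vanish unless $n_j\ge e^{-\alpha}a_{\max}$, so assume this inequality.

For every $i$, we have $(\partial_i\log a_i)^2\le2/a_i$ and $|\partial_i^2\log a_i|\le1/a_i$. Since $n_j$ does not depend on $z_j$, the last two terms of (14) have total magnitude at most
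$$\frac C{\alpha^2a_{\max}}\le C\ell^{-1/2}\rho,$$
where we used (5).

For $i\ne j$, put $\omega_i=(a_i/n_j)^{\ell^2}$, so that $\sum_{i\ne j}\omega_i=1$. Differentiation and Hölder's inequality give
$$(\partial_i\log n_j)^2+|\partial_i^2\log n_j|\le\frac{C\ell^2\omega_i}{a_i},\qquad\sum_{i\ne j}\frac{\omega_i}{a_i}\le\frac{N^{1/\ell^2}}{n_j}\le\frac C{a_{\max}}.$$
As $1-h\ge\alpha$, it follows that $\sum_i|\partial_i^2\log(1-h)|\le\ell^C/a_{\max}$. The second terms of (14) thus have total magnitude at most $\ell^C\max_ig_i/a_{\max}=O(\rho/\ell)$.

This proves the first inequality in (13). The second follows from $1-h\ge\ell^{-1/4}$.

### Proof of (i)

The estimates above and Lemma 2 show that $\partial_jq_j$ and $\partial_j^2q_j$ are bounded. Also $q_j\ge\alpha e^{-\ell^2}/N$. Lemma 1 therefore applies for each partition, and averaging over partitions preserves selective unbiasedness. By (13), each block contributes less than one to $R$.

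Consider a block on which $\theta=0$. The argument for (11), with $\tau=1$ and $\beta=1/5$, gives $\rho\ge1-C\ell^{-1/2}$ with probability $1-O(\ell^{-1})$.

In such a block, $\Pr(a_j>t)$ is of order $e^{-t}/\sqrt t$ for large $t$. By a union bound and Chebyshev's inequality, the two largest $a_j$ lie in $[\ell-2\log\ell,\ \ell+2\log\ell]$ with probability $1-O(\ell^{-1})$. On that event,
$$h\le C\Big(\frac{\log\ell}{\alpha\ell}\Big)^2=O(\ell^{-1}).$$
By (3) and (13), the block contributes $O(\ell^{-1/2})$ to $R$. At most $\|\theta\|_0$ blocks contain a nonzero entry, which proves (i).

### Proof of (ii)

The block containing $m$ contains another nonzero entry with probability at most $2\|\theta\|_0/s\to0$. If it does not, then with probability tending to one, $a_m\ge(1+\beta)\ell$ and $n_m\le(1+\beta/2)\ell$. For large $N$ this gives $\chi_m=1$, so $q_m\ge1-\alpha\to1$.

Conversely, for any rule, some index $m$ is selected with probability at most $s/M$ when $\theta=0$. Let $\theta$ have the single nonzero entry $\theta_m=(1-\beta)\sqrt{2\log(M/s)}$. With $\Phi$ the standard normal distribution function, the Neyman–Pearson lemma gives
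$$\Pr_\theta(m\in\hat\Lambda)\le\Phi\big(\theta_m-\Phi^{-1}(1-s/M)\big)\to0.\qquad∎$$
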